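# Minimax posteriors and credible intervals for differential entropy below the root-$n$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider densities on $[0,1]^d$ that are bounded away from $0$ and $\infty$ and are $\alpha$-Hölder, with $\alpha\le1$ and $\alpha<d/4$. Their differential entropy cannot be estimated at rate $n^{-1/2}$. We construct an explicit tree prior, depending on $n$ and on the class, whose posterior for the entropy contracts at the exact minimax rate $n^{-4\alpha/(4\alpha+d)}$ without bias correction. The posterior is asymptotically a truncated normal law. After arbitrarily slight undersmoothing, its credible intervals, lengthened at one end by an explicit amount, have uniformly valid asymptotic coverage. The rate and the limit law extend to $\int\phi(f)$ for smooth $\phi$ with $\phi''>0$, when the last layer of the prior is matched to $\phi$.

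## 1 Introduction

Tree priors build a random density by repeatedly dividing mass among the cells of nested partitions. Pólya Trees (Lavine, 1992) are the standard example. Corrêa, Stern and Stern (2025) used their series structure to obtain a consistent estimator of the differential entropy $H(f_0)=-\int f_0\log f_0$ in any dimension. Their work leads to two questions. Can a posterior recover the entropy at the optimal rate in large dimensions? Can its credible intervals be trusted?

Let $\mathbf X_n=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $f_0$ on $[0,1]^d$. A prior $\Pi$ on densities $\theta$ has posterior
$$\Pi(S\mid\mathbf X_n)=\frac{\int_S\prod_i\theta(X_i)\,d\Pi(\theta)}{\int\prod_i\theta(X_i)\,d\Pi(\theta)}.$$
The posterior of a functional $\Psi$ **contracts at rate** $\epsilon_n$ if $\Pi(|\Psi(\theta)-\Psi(f_0)|>t_n\epsilon_n\mid\mathbf X_n)\to0$ in probability for every $t_n\to\infty$. An interval is **honest** over a class if its smallest coverage over the class is asymptotically at least the nominal level.

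For $\alpha$-Hölder densities bounded away from zero, estimating $H(f_0)$ at rate $n^{-1/2}$ requires $\alpha\ge d/4$ (Birgé and Massart, 1995). Below this threshold no efficient estimator exists, and semiparametric Bernstein–von Mises theory does not apply. The Lipschitz class lies below the threshold in every dimension $d\ge5$.

This paper answers both questions in that regime. In the three summaries below, $f_0$ is $\alpha$-Hölder and bounded away from $0$ and $\infty$, with $\alpha\le1$ and $\alpha<d/4$. The prior depends on $n$, on $\alpha$ and on the bounds. Precise statements are in Section 3.

**Theorem 1.** *Let $\Psi(f)=\int\phi(f)$, with $\phi$ smooth and $\phi''>0$. Under an explicit tree prior matched to $\phi$, the posterior of $\Psi(\theta)$ is asymptotically a normal law, centred at an asymptotically normal estimator and truncated on one side. For a suitable resolution it contracts at the minimax rate $n^{-4\alpha/(4\alpha+d)}$.*

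The rate has no logarithmic loss. By comparison, we show that the posterior mean of the entropy under a Pólya Tree with level-dependent parameters has worst-case bias of order at least $n^{-2\alpha/(2\alpha+d)}$.

**Theorem 2.** *If the prior undersmooths by a factor that diverges arbitrarily slowly, the equal-tailed credible interval for $H(\theta)$ is honest once its upper end is raised by an explicit amount. At densities whose smoothness is exactly $\alpha$, the unmodified interval has asymptotically exact coverage.*

Both results rest on a property of the first three layers of the prior, which do not depend on the functional.

**Theorem 3.** *Under three nested layers of shuffled Pólya urns, every smooth integral functional of a posterior draw is close to the same functional of the binned true density, although the bins far outnumber the observations.*

Section 2 defines the prior and the conditions on $f_0$. Section 3 states the results, compares them with earlier work and outlines the arguments. The appendices contain the proofs.

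## 2 Basic definitions

### 2.1 Shuffled urn trees

We use the following notation.

- $\mathcal B_D$, for $D$ a power of two, is the partition of $[0,1]^d$ into $D$ boxes of equal volume, obtained by halving the coordinates in cyclic order.
- $f^{[D]}$ is the function obtained by averaging $f$ over each box of $\mathcal B_D$.
- $L=\log n$, and $n$ is always large enough.
- $C$ and $c$ are positive constants that do not depend on $n$ or on $f_0$.
- The *urn with base $Q$* is the Pólya urn of Blackwell and MacQueen (1973) with unit mass.

We use two standard descriptions of the urn (Ghosal and van der Vaart, 2017, Chapter 4). First, its draws are i.i.d. from a Dirichlet process $G=\sum_aW_a\delta_{\xi_a}$. The $\xi_a$ are i.i.d. from $Q$, and the $W_a$ come from independent uniform stick-breaking. Second, $r$ draws form blocks distributed as the cycles of a uniform permutation of $r$ items, and each block receives an independent value from $Q$.

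**Assumption 1** (Hyperparameters). Let $0<\alpha\le1$, $s=\alpha/d<1/4$ and $M\ge2$. Put $\gamma=2/(1+4s)\in(1,2)$ and fix $0<\varepsilon\le s^2(1-4s)$. The powers of two $D_1<D_2<D_3<D_4$ satisfy
$$D_4=\omega_nn^\gamma\ \text{ with }1\le\omega_n\le L,\qquad D_3\asymp D_4n^{-\varepsilon\gamma},\qquad D_1\asymp n^{1-\varepsilon},\qquad D_2\asymp\sqrt{D_1D_3}.$$

A box of $\mathcal B_{D_j}$ is called a *$j$-cell*. Define
$$\mu=\frac n{D_1},\quad m_2=\frac{D_2}{D_1},\quad m_3=\frac{D_3}{D_2},\quad m=m_2m_3,\quad b=\frac{D_4}{D_3},$$
$$\sigma_n=\frac{\sqrt{D_4/2}}{n},\qquad A=b^{2s}L,\qquad R=\mu L^3,\qquad r_j=M^2D_j^{-s}.$$
Then $b\asymp\mu^\gamma$, $b^{4s}\asymp\mu^{2-\gamma}$, $m\asymp\omega_nD_1^{\gamma-1}$ and $\sigma_n\asymp\omega_n^{1/2}n^{-4s/(1+4s)}$. Comparing exponents gives
$$\begin{gathered}
\mu\le b\le\mu^2,\qquad R=o(b),\qquad A^2\le\mu/L^5,\qquad \mu^3\le m\le n,\\
D_1^{-s}\le\mu^{-2},\qquad \sigma_n\le\mu^{-4},\qquad n^{-1/2}+D_1^{-4s}+D_1^{-s}D_2^{-2s}\le\sigma_n/\mu .
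\end{gathered}\tag{1}$$

Index the 3-cells of a 1-cell by pairs $(j,k)$, where $j\le m_2$ labels the 2-cell and $k\le m_3$. A *shape* is an array $w_{jk}=u_j+v_{jk}$ such that
$$\textstyle\sum_ju_j=0,\qquad\sum_kv_{jk}=0\ \text{ for all }j,\qquad|u_j|\le2r_1,\qquad|v_{jk}|\le2r_2.$$
A *shuffle* $\pi$ permutes the indices $j$ and, separately for each $j$, the indices $k$.

Given a function $\phi$ with $\phi''>0$, the **shuffled urn tree** $\Pi$ is defined in five steps.

1. Draw $m_3$ values from the urn with base $\mathrm{Unif}[-r_2,r_2]$ and subtract their mean. Let $Q_3$ be the law of the resulting vector.
2. Draw $m_2$ pairs $(u_j,v_j)$ from the urn with base $\mathrm{Unif}[-r_1,r_1]\otimes Q_3$, and subtract from the $u_j$ their mean. Let $Q_2$ be the law of the shape $(u_j+v_{jk})$.
3. Draw $D_1$ marks $(h_i,w_i)$ from the urn with base $\mathrm{Unif}[1/M,M]\otimes Q_2$. Put $\lambda_i=h_i/\bar h$, where $\bar h$ is the mean of the $h_i$.
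4. Draw independent uniform shuffles $\pi_i$. Let $g$ be the density equal to $\lambda_i(1+w_i\circ\pi_i)$ on the $i$-th 1-cell.
5. Draw $\tau\sim\mathrm{Unif}[0,A\sigma_n]$. Divide the $g$-mass of each 3-cell among its $b$ 4-cells by an independent Dirichlet vector. In the $i$-th 1-cell, all Dirichlet parameters equal $1/(\tau\phi''(\lambda_i))$. The resulting histogram is $\theta$.

Steps 1–3 resemble the nested Dirichlet process of Rodríguez, Dunson and Gelfand (2008). Step 5 follows Nemenman, Shafee and Bialek (2002) in making a Dirichlet concentration random.

Let $k_0=\lceil3/\varepsilon\rceil$. For a shape $w$, consider the moments $\mathbb E_\pi\prod_{a=1}^rw_{\pi(y_a)}$, where $0\le r\le k_0$, the $y_a$ are index pairs, and $\pi$ is a uniform shuffle. Such a moment depends on the $y_a$ only through which of them coincide and which share a 2-cell. The moments therefore form a vector $\mathcal M(w)$ of bounded dimension. Its coordinate for $r=0$ equals $1$.

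**Lemma 1.** *Under Assumption 1, for every shape $w^*$ with $|u^*_j|\le r_1$ and $|v^*_{jk}|\le r_2$,*
$$Q_2\{w:\|\mathcal M(w)-\mathcal M(w^*)\|_\infty\le n^{-6}\}\ge e^{-CL^3}.$$

### 2.2 Regularity conditions on $f_0$ and on the functional

**Assumption 2** (Hölder class, bounded away from $0$). The density $f_0$ belongs to the class $\mathcal F$ of densities $f$ such that $1/M\le f\le M$ and the oscillation of $f$ on each box of each $\mathcal B_D$ is at most $MD^{-s}$.

For $M$ large enough, $\mathcal F$ contains any given $\alpha$-Hölder ball of densities with a common positive lower bound. All limits, and all symbols $o_P$ and $O_P$, are uniform over $f_0\in\mathcal F$. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under $f_0$.

Put $f_j=f_0^{[D_j]}$. On the $i$-th 1-cell, $f_1=\lambda_{0i}$ and $f_3=\lambda_{0i}(1+w_{0i})$. The shape $w_{0i}$ satisfies the hypothesis of Lemma 1.

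**Assumption 3** (Functional). $\Psi(f)=\int\phi(f)$, where $\phi\in C^\infty(0,\infty)$ and $\phi''>0$.

We write $V(f)=\int(f\phi''(f))^2$ and $V=V(f_0)$. For $\phi(x)=x\log x$ we have $\Psi=-H$ and $V=1$. The assumption also covers $\int f^2$ and, up to sign, the integrals that define Rényi entropies of finite positive order.

## 3 Main results

**Theorem 1** (Limiting shape of the posterior). *Under Assumptions 1–3 there are statistics $\underline\Psi_n$ and $\hat\Psi_n$, given in (6) and (2), such that*
$$\underline\Psi_n=\Psi(f_3)+o_P(\sigma_n),\qquad\frac{\hat\Psi_n-\Psi(f_4)}{\sigma_n\sqrt V}\rightsquigarrow N(0,1).$$
*Let $\mathcal N_n$ be the law $N(\hat\Psi_n,\sigma_n^2V)$ conditioned on $[\underline\Psi_n,\infty)$. Then*
$$\sup_t\big|\Pi(\Psi(\theta)\le t\mid\mathbf X_n)-\mathcal N_n(-\infty,t]\big|=o_P(1).$$
*Moreover, $\Psi(f_3)\le\Psi(f_4)\le\Psi(f_0)\le\Psi(f_4)+C\sigma_n/\sqrt{\omega_n}$.*

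**Corollary 1.** *Under Assumptions 1–3, if $\omega_n$ is bounded, the posterior of $\Psi(\theta)$ contracts at rate $n^{-4\alpha/(4\alpha+d)}$ uniformly over $\mathcal F$. No estimator has a faster uniform rate.*

The frequentist rate is classical. Birgé and Massart (1995) proved the lower bound, and Kerkyacharian and Picard (1996) attained it in dimension one using quadratic and cubic corrections. Robins et al. (2016) proved asymptotic normality of quadratic estimators at rates slower than $n^{-1/2}$. If $f_0$ may vanish, the minimax rate for entropy is slower (Han et al., 2020).

On the Bayesian side, Castillo and Rousseau (2015) proved a Bernstein–von Mises theorem for the entropy when $\int\theta\log(\theta/f_0)=o(n^{-1/2})$ under the posterior. For the squared norm in white noise they reached every smoothness above $1/4$ after recentring the posterior, and left the lower range for later study. Rosa (2026) obtains semiparametric limits by Stein's method and considers the squared norm of a density above $1/4$. Ritov et al. (2014) showed that usual priors fail for quadratic functionals, and that priors with minimax Bayes estimators exist by an abstract argument. To our knowledge, Theorem 1 is the first limit theorem for the posterior of the entropy below the threshold.

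Let $q_u$ be the posterior $u$-quantile of $H(\theta)$, and let $z_u$ be the upper $u$-quantile of $N(0,1)$.

**Theorem 2** (Credible intervals for differential entropy). *Let Assumptions 1 and 2 hold, with $\phi(x)=x\log x$ and $\omega_n\to\infty$. For $0<\beta<1$, the interval*
$$I_n=\big[\,q_{\beta/2},\ q_{1-\beta/2}+(z_{\beta/2}-z_\beta)\sigma_n\big]$$
*has length $O_P(\sigma_n)$, and*
$$\liminf_n\ \inf_{f_0\in\mathcal F}\mathbb P_0(H(f_0)\in I_n)\ge1-\beta.$$
*If also $\|f_0-f_0^{[D]}\|_2\ge cD^{-s}$ for all large $D$, then Theorem 1 holds at $f_0$ without the truncation, and the coverage of $[q_{\beta/2},q_{1-\beta/2}]$ tends to $1-\beta$.*

At level 95%, the extension is about $0.32\,\sigma_n$.

The next result concerns steps 1–4 only. Let $\Pi'$ be the posterior of $g$ when the data are modelled as a sample from $g$. It depends on the data only through the counts of the 3-cells, and it does not depend on $\phi$.

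**Theorem 3** (Calibration theorem). *Let Assumptions 1 and 2 hold, and put $\eta_n=\sqrt{RD_3}/n=o(\sigma_n)$. For every $\varphi\in C^\infty(0,\infty)$ there is a constant $C$ such that, with probability tending to one,*
$$\Pi'\Big(\Big|\int\varphi(g)-\int\varphi(f_3)\Big|>C\eta_n\Big)\le e^{-\mu}.$$

### 3.1 Calibration theorem

Integral functionals do not change when cells are rearranged, and neither does the prior. Only the shuffled data therefore matter. After shuffling, the law of the counts in a typical 1-cell is described accurately by $O(\mu)$ numbers. By Lemma 1, the prior reproduces these numbers with probability at least $e^{-CR}$.

It follows that an exponential inequality between a functional and its estimator, valid for every height and shape, also holds under the posterior up to a factor $e^{CR}$. We apply this to an estimator with quadratic and cubic corrections. The posterior inherits both corrections, although neither appears in the prior.

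This reasoning is a Bayesian relative of the analysis of profile maximum likelihood by Acharya et al. (2017). See also Ma and Yang (2025) on Poisson mixtures. The comparison with an averaged law follows Jiang and Zhang (2009), and the moment matching follows Ghosal and van der Vaart (2001).

### 3.2 Shape of the posterior

Theorem 3 does not account for the increment $\Psi(f_4)-\Psi(f_3)$, which can be much larger than $\sigma_n$. The parameter $\tau$ learns this increment from coincidences.

In the $i$-th 1-cell, let $N_i$ be the number of observations. Let $P_i$ be the number of pairs of them that share a 3-cell, and $P_i'$ the number that share a 4-cell. Put $U_i=P_i'-P_i/b$ and $\mathcal I=\{i:P_i>0\}$. The centre of the limit law is
$$\hat\Psi_n=\underline\Psi_n+2\sigma_n^2\sum_{i\in\mathcal I}\phi''(N_i/\mu)\,U_i.\tag{2}$$

The likelihood of $\tau$ is asymptotically Gaussian, and $\Psi(\theta)\approx\Psi(g)+V\tau/2$. The constraint $\tau\ge0$ produces the truncation, as in parametric boundary problems (Bochkina and Green, 2014). Some boundary effect is unavoidable: at the uniform density, every posterior is supported on $H(\theta)\le H(f_0)$.

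### 3.3 Differential entropy estimation

Ordinary Pólya Trees cannot replace the construction above.

**Proposition 1.** *Let $\alpha\le1$ and $s=\alpha/d$. Consider a Pólya Tree on the partitions $\mathcal B_{2^j}$ with $\mathrm{Beta}(a_j,a_j)$ splits at depth $j$. Suppose $\sum_j1/a_j<\infty$, where the $a_j$ may depend on $n$. There is $c>0$, not depending on the $a_j$, such that*
$$\sup_{f_0\in\mathcal F}\big|\mathbb E_0\,\mathbb E[H(\theta)\mid\mathbf X_n]-H(f_0)\big|\ge c\,n^{-2\alpha/(2\alpha+d)}.$$

**Example 1.** For Lipschitz densities in dimension $8$, the shuffled urn tree attains the rate $n^{-1/3}$. The Pólya Trees of Proposition 1 have worst-case bias of order at least $n^{-1/5}$.

**Example 2.** Let $d\ge5$ and $\alpha=1$. Every non-uniform $C^1$ density in $\mathcal F$ satisfies $\|f_0-f_0^{[D]}\|_2\asymp D^{-1/d}$. When $\omega_n\to\infty$, ordinary credible intervals therefore have asymptotically exact coverage at each such density.

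## 4 Conclusion

For Hölder densities bounded away from zero, with $\alpha\le1$ and $\alpha<d/4$, an uncorrected posterior can estimate the differential entropy at the minimax rate. With slight undersmoothing it also yields honest intervals. Exchangeable layers supply the higher-order bias corrections, and one Dirichlet concentration supplies the correct spread.

The prior depends on $n$, $\alpha$ and $M$, so the results are not adaptive. We have not treated $\alpha>1$ or $\alpha\ge d/4$, and we do not claim that the posterior is optimal for the density itself. The results are asymptotic, and since $\varepsilon$ is small they give little guidance at moderate sample sizes.

## Appendix A: Proof of Lemma 1

We first show that an urn reproduces an average very accurately with moderate probability. The sparsification step is the pigeonhole argument of Eisenbrand and Shmonin (2006).

**Proposition 2.** *Let $\psi$ be a measurable map into $[-1,1]^J$, with $J$ fixed. Let $r\le n$ and $n^{-7}\le\delta\le1$. Suppose the points $x_1,\dots,x_r$ satisfy $Q\{x:\|\psi(x)-\psi(x_i)\|_\infty\le\delta\}\ge e^{-\kappa}$. Then $r$ draws $\xi_i$ from the urn with base $Q$ satisfy*
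$$\Big\|\frac1r\sum_i\psi(\xi_i)-\frac1r\sum_i\psi(x_i)\Big\|_\infty\le3\delta$$
*with probability at least $e^{-CL(\kappa+L)}$.*

*Proof.* Round $\psi(x_i)$ to a nearest point $y_i\in\delta\mathbb Z^J$. Among the nonnegative integer vectors $(n_i)$ with $\sum n_i=r$ and $\sum n_iy_i=\sum y_i$, take one whose support $S$ is smallest.

The map $S'\mapsto(|S'|,\sum_{i\in S'}y_i)$, defined on subsets of $S$, takes at most $(r+1)(4r/\delta+1)^J\le e^{CL}$ values. It is injective. Otherwise two disjoint nonempty subsets $S',S''$ would have the same image. Subtracting $\min_{S'}n_i$ on $S'$ and adding it on $S''$ would then reduce the support. Hence $|S|\le CL$.

The block sizes of the urn are $(n_i)_{i\in S}$ with probability at least $(|S|!\prod_Sn_i)^{-1}\ge n^{-2|S|}$. Given this, match the blocks to the indices in $S$ by size. With probability at least $e^{-\kappa|S|}$, the value of $\psi$ on each block is within $\delta$ of the corresponding $\psi(x_i)$. The two roundings add at most $2\delta$. ∎

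*Proof of Lemma 1.* Put $\delta=n^{-7}$. For a vector $v$ of length $m_3$, let $\rho(v)=(m_3^{-1}\sum_kv_k^r)_{1\le r\le k_0}$.

Apply Proposition 2 to the entries of $v_j^*$, with $\psi(x)=(x,\dots,x^{k_0})$ and $\kappa=CL$. On the resulting event the mean of the draws is at most $3\delta$ in absolute value, so centring changes $\rho$ by $O(\delta)$. Thus, for every $j$,
$$Q_3\{\|\rho(v)-\rho(v_j^*)\|_\infty\le C\delta\}\ge e^{-CL^2}.$$

Next let $\psi(u,v)$ list the monomials of degree at most $k_0$ in $(u,\rho(v))$. Apply Proposition 2 to the points $(u_j^*,v_j^*)$, with accuracy $C\delta$ and $\kappa=CL^2$. Centring the $u_j$ again costs $O(\delta)$. With $Q_2$-probability at least $e^{-CL^3}$, the vector $\bar\psi(w)=m_2^{-1}\sum_j\psi(u_j,v_j)$ is therefore within $C\delta$ of $\bar\psi(w^*)$.

By inclusion–exclusion, the average of a product over at most $k_0$ distinct indices is a polynomial, with bounded coefficients, in averages of subproducts over a single index. Apply this first to the indices $k$ and then to the indices $j$. It shows that each coordinate of $\mathcal M(w)$ is a polynomial in $\bar\psi(w)$ with bounded degree and coefficients. Hence $\|\mathcal M(w)-\mathcal M(w^*)\|_\infty\le C\delta\le n^{-6}$. ∎

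## Appendix B: Proof of Theorem 3

Let $Z_i$ be the array of counts of the 3-cells in the $i$-th 1-cell, and let $\mathbf Z=(Z_i)$. Put $\nu=n^2/D_3=b/(2\sigma_n^2)$. We use three elementary facts.

- **(F1)** The expectation of a nonnegative function of $\mathbf Z$ is at most $e\sqrt n$ times its expectation when the sample size is $\mathrm{Poisson}(n)$.
- **(F2)** If $N\sim\mathrm{Poisson}(\Lambda)$, Chernoff's bound gives $\mathbb P((\sqrt N-\sqrt\Lambda)^2>t)\le2e^{-t}$.
- **(F3)** Let $j\in\{3,4\}$. Suppose a symmetric kernel is bounded by $a$ and vanishes unless its arguments share a $j$-cell. Its sum over pairs of observations has variance at most $Ca^2(n^2/D_j+n^3/D_j^2)\le Ca^2n^2/D_j$.

The $\mathbf Z$-measurable event
$$\Omega_n=\Big\{\max_i\big(\sqrt{N_i}-\sqrt{\mu\lambda_{0i}}\big)^2\le3L,\quad\max_iP_i\le k_0^2,\quad\sum_iP_i\le M\nu\Big\}$$
has probability tending to one. The first condition follows from (F1) and (F2), and it implies $\mu/(2M)\le N_i\le2M\mu$. Given such an $N_i$, the probability that $k_0$ of its points fall in previously occupied 3-cells is at most $(2N_i^2/m)^{k_0}\le Cn^{-3}$. This gives the second condition. The third follows from (F3) and $\mathbb E_0\sum P_i\le M\nu/2$.

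**An auxiliary Poisson model.** Let $I=[1/(2M^2),2M^2]$. For $x\in I$ and a shape $w$, let $\mathbb E_{x,w}$ refer to an array $Z$ of independent Poisson counts with means $\mu x(1+w_{jk})/m$. Its total is $N\sim\mathrm{Poisson}(\mu x)$. Let $p_{x,w}$ be the probability mass function of $Z$ after a uniform shuffle.

Define a joint law $\mathbb Q$ as follows. Draw the marks, their directing measure $G$ and the shuffles as in the prior. Independently draw $T$ with density proportional to $1/T$ on $[1/(2M),2M]$, and put $x_i=Th_i$. Then draw the $Z_i$ as Poisson arrays with parameters $(x_i,w_i\circ\pi_i)$.

Put $\Gamma=nT\bar h$, so that $x_i=\lambda_i\Gamma/n$. For counts with total $n$, the likelihood is proportional to $e^{-\Gamma}\Gamma^n\prod_ag(X_a)$. Also $dT/T=d\Gamma/\Gamma$. Hence $\mathbb Q(\cdot\mid\mathbf Z)$ is the product of $\Pi'$, extended to marks and shuffles, and a $\mathrm{Gamma}(n,1)$ law for $\Gamma$, conditioned on an event that contains $\{n/2\le\Gamma\le2n\}$. By Chebyshev's inequality, for every event $S$ concerning $g$,
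$$\Pi'(S)\le\tfrac43\,\mathbb Q\big(S,\ \max_i|x_i-\lambda_i|\le2M^2n^{-1/2}\ \big|\ \mathbf Z\big).\tag{3}$$

**Proposition 3.** *Let $F(x,w,z)\ge0$ be unchanged when $z$ is shuffled. Suppose $\mathbb E_{x,w}F(x,w,Z)\le e^\kappa$ for all $x\in I$ and all shapes $w$. Then, with $\mathbb P_0$-probability tending to one,*
$$\mathbb E_{\mathbb Q}\Big[\prod_iF(x_i,w_i,Z_i)\ \Big|\ \mathbf Z\Big]\le e^{D_1\kappa+CR}.$$

*Proof.* Put $p_{0i}=p_{\lambda_{0i},w_{0i}}$ and $q=D_1^{-1}\sum_ip_{0i}$. Define
$$p_{T,G}(z)=\int p_{Th,w}(z)\,dG(h,w),\qquad\tilde p_{T,G}(z)=\int p_{Th,w}(z)F(Th,w,z)\,dG(h,w).$$
The conditional expectation equals
$$\frac{\int\prod_i(\tilde p_{T,G}/q)(Z_i)\,d\mathbb Q(T,G)}{\int\prod_i(p_{T,G}/q)(Z_i)\,d\mathbb Q(T,G)}.$$

*Numerator.* Under Poisson sampling from $f_0$ the $Z_i$ are independent. The function $\tilde p_{T,G}/q$ is invariant under shuffles. By the inequality of arithmetic and geometric means, the expected product is
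$$\prod_i\sum_zp_{0i}(z)\frac{\tilde p_{T,G}(z)}{q(z)}\le\Big(\sum_z\tilde p_{T,G}(z)\Big)^{D_1}\le e^{D_1\kappa}.$$
By (F1) and Markov's inequality, the numerator is at most $ne^{D_1\kappa}$ with probability at least $1-e/\sqrt n$.

*Denominator.* Let $z$ have total $N\le2M\mu$, with points in the 3-cells $y_1,\dots,y_N$. Then
$$p_{x,w}(z)=c(z)e^{-\mu x}x^NE_z(w),\qquad E_z(w)=\mathbb E_\pi\prod_{a=1}^N(1+w_{\pi(y_a)}).$$
By (1), $N\|w\|_\infty\le C/\mu$. Hence $1/2\le E_z(w)\le2$. Expanding the product and discarding the terms of degree above $k_0$ gives
$$E_z(w)=\langle\ell_z,\mathcal M(w)\rangle+O(n^{-2}),\qquad\|\ell_z\|_1\le(N+1)^{k_0}\le n^4,\tag{4}$$
where $\ell_z$ does not depend on $w$.

The vectors $\big(e^{-\mu\lambda_{0i}}\lambda_{0i}^N\mathcal M(w_{0i})\big)_{0\le N\le2M\mu}$ have dimension at most $C\mu$. By Carathéodory's theorem, their average over $i$ is a convex combination of $K\le C\mu$ of them. Label these $1,\dots,K$ and call the weights $\rho_a$. Since $\mathcal M$ has a constant coordinate, (4) gives
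$$\sum_{a\le K}\rho_ap_{0a}(z)\ge(1-Cn^{-2})q(z).$$

Consider the event that $|T-1|\le n^{-3}$ and that, for each $a\le K$, the $a$-th stick-breaking atom $(h,w)$ of $G$ and its weight satisfy
$$|h-\lambda_{0a}|\le n^{-3},\qquad\|\mathcal M(w)-\mathcal M(w_{0a})\|_\infty\le n^{-6},\qquad0\le W_a-(1-n^{-1})\rho_a\le\frac1{nK}.$$
The density of $(W_1,\dots,W_K)$ is at least $1$ on $\{W_a\ge0,\ \sum W_a\le1\}$. By Lemma 1, the event has probability at least
$$cn^{-3}\big(cn^{-3}e^{-CL^3}/(nK)\big)^K\ge e^{-CR}.$$
On this event, (4) shows that $p_{T,G}(z)\ge(1-2/n)q(z)$ for every $z$ with total at most $2M\mu$. On $\Omega_n$ the denominator is therefore at least $e^{-CR}(1-2/n)^{D_1}\ge e^{-CR}/2$. ∎

The next proposition is classical iterated bias correction.

**Proposition 4.** *Let $\chi\in C_c^\infty(0,\infty)$ and $k\ge1$. There are functions $\tilde\chi=\tilde\chi_\mu$, bounded uniformly in $\mu\ge1$ and supported in the support of $\chi$, such that $\mathbb E\tilde\chi(N/\mu)=\chi(x)+O(\mu^{-k})$ for $N\sim\mathrm{Poisson}(\mu x)$, uniformly in $x\in I$.*

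*Proof.* The $r$-th central moment of $N/\mu$ is a polynomial in $x$ and $1/\mu$ that is divisible by $\mu^{-\lceil r/2\rceil}$. Taylor's formula with remainder of order $2k$ gives
$$\mathbb E\chi(N/\mu)=\chi(x)+\sum_{j=1}^{k-1}\mu^{-j}\chi_j(x)+O(\mu^{-k}),$$
with smooth $\chi_j$ supported in the support of $\chi$. This proves the case $k=1$. For $k>1$, take $\tilde\chi=\chi-\sum_j\mu^{-j}\tilde\chi_j$, with each $\tilde\chi_j$ given by the case $k-1$. ∎

*Proof of Theorem 3.* A bar denotes the average over $(j,k)$. Put $\Theta(x,w)=\overline{\varphi(x(1+w))}$, so that
$$\int\varphi(g)=D_1^{-1}\sum_i\Theta(\lambda_i,w_i).$$
Let $\varphi_r(x)=x^r\varphi^{(r)}(x)/r!$. Since $\bar w=0$ and $\overline{u^2v}=0$, Taylor's formula and (1) give
$$\Theta(x,w)=\varphi_0(x)+\varphi_2(x)\overline{w^2}+\varphi_3(x)\overline{u^3}+O(r_1^4+r_1r_2^2),\tag{5}$$
with a remainder that is $O(\sigma_n/\mu)$.

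Write $(x)_r$ for the falling factorial and $Z_{j+}=\sum_kZ_{jk}$. Define
$$T_1=m\sum_{j,k}\frac{(Z_{jk})_2}{(N)_2},\qquad T_r=m_2^{r-1}\sum_j\frac{(Z_{j+})_r}{(N)_r}\quad(r=2,3).$$
Given $N\ge3$, the statistic $T_1-1$ has mean $\overline{w^2}$, and $T_3-3T_2+2$ has mean $\overline{u^3}$. Each $T_r$ is at most $Cm$. Grouping pairs of tuples by the number of points they share gives
$$\mathbb E_{x,w}[T_1^2+T_2^2+T_3^2\mid N]\le C(1+m/N^2+m_2^2/N^3)\le C(1+m/N^2).$$

Multiply $\varphi_0,\varphi_2,\varphi_3$ by a cutoff in $C_c^\infty(0,\infty)$ that equals $1$ on $I$, and apply Proposition 4 with $k=k_0$. Set
$$\hat\Theta(Z)=\tilde\varphi_0\Big(\frac N\mu\Big)+\tilde\varphi_2\Big(\frac N\mu\Big)(T_1-1)+\tilde\varphi_3\Big(\frac N\mu\Big)(T_3-3T_2+2),\qquad\underline\Psi_n=\frac1{D_1}\sum_i\hat\Theta(Z_i).\tag{6}$$
The function $\hat\Theta$ is invariant under shuffles and is zero unless $N\asymp\mu$. The error $\mathcal E=\hat\Theta(Z)-\Theta(x,w)$ therefore satisfies
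$$|\mathcal E|\le Cm,\qquad|\mathbb E_{x,w}\mathcal E|\le C\sigma_n/\mu\le C\eta_n,\qquad\mathbb E_{x,w}\mathcal E^2\le Cm/\mu^2.$$
Take $t=\mu\sqrt{R/D_3}$. Then $tm=\mu^2\eta_n\to0$, $tD_1=R/\eta_n$ and $D_1t^2m/\mu^2=R$. Consequently,
$$\mathbb E_{x,w}e^{\pm t\mathcal E}\le e^{CR/D_1}.\tag{7}$$

Apply (7) at the true parameters. Markov's inequality and (F1) give, with probability tending to one,
$$\Big|\underline\Psi_n-\int\varphi(f_3)\Big|\le C\eta_n.\tag{8}$$
Now apply Proposition 3 with $F=e^{\pm t\mathcal E}$. With probability tending to one,
$$\mathbb Q\Big(\Big|\underline\Psi_n-D_1^{-1}\sum_i\Theta(x_i,w_i)\Big|>C\eta_n\ \Big|\ \mathbf Z\Big)\le2e^{-R}.$$
The function $\Theta$ is uniformly Lipschitz in $x$, and $n^{-1/2}\le\eta_n$. The theorem now follows from (3) and (8). ∎

## Appendix C: Proof of Theorem 1

We take $\varphi=\phi$ in (6), so (8) proves the claim about $\underline\Psi_n$. The last claim of the theorem follows from Jensen's inequality and
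$$\Psi(f_0)-\Psi(f_4)\le CD_4^{-2s}\le C\sigma_n/\sqrt{\omega_n}.$$
The other claims need two auxiliary results.

**Proposition 5.** *With probability tending to one, $\Pi'$ gives mass at least $1-e^{-\mu}$ to the event*
$$\sum_{i\in\mathcal I}(\lambda_i-\lambda_{0i})^2\le CL\nu/\mu.\tag{9}$$

*Proof.* Let $F=\exp\{\frac12(\sqrt N-\sqrt{\mu x})^2\}$ if $N\le2M\mu$ and some entry of $Z$ is at least $2$. Otherwise let $F=1$. Given $N$, such an entry exists with probability at most $N^2/m$. By (F2), $\mathbb E_{x,w}F\le1+C\mu^2/m$.

Since $D_1\mu^2/m=\nu\ge R$, Proposition 3 shows that $\sum_{\mathcal I}(\sqrt{N_i}-\sqrt{\mu x_i})^2\le C\nu$ outside a set of $\mathbb Q(\cdot\mid\mathbf Z)$-probability $e^{-R}$. On $\Omega_n$ we have $|\mathcal I|\le M\nu$ and $(\sqrt{N_i}-\sqrt{\mu\lambda_{0i}})^2\le3L$. The triangle inequality and (3) complete the proof. ∎

Write $n_B$ for the count of a cell $B$. Put $P_i''=\sum_{B'}\sum_{0\le r<n_{B'}}r^2$, where $B'$ ranges over the 4-cells of the $i$-th 1-cell. Define
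$$S(\lambda)=\sum_{i\in\mathcal I}\phi''(\lambda_i)U_i,\qquad J(\lambda)=\sum_{i\in\mathcal I}\phi''(\lambda_i)^2P_i'',$$
and put $\Delta=\Psi(f_4)-\Psi(f_3)$ and $\hat\Delta=2\sigma_n^2S(\lambda_0)$.

Given $\mathbf Z$, the points of a 3-cell $B$ choose their 4-cells independently, with probabilities $(1+y_{B'})/b$. Here $\sum_{B'}y_{B'}=0$ and $|y_{B'}|\le M^2D_3^{-s}$. Two of these points share a 4-cell with probability $(1+e_B)/b$, where
$$e_B=b^{-1}\sum_{B'\subset B}y_{B'}^2\le Cb^{2s}\sigma_n.$$
On $\Omega_n$, the $U_i$ are thus conditionally independent and bounded, with
$$0\le\mathbb E_0[U_i\mid\mathbf Z]\le Cb^{2s}\sigma_n/b,\qquad\mathbb E_0[U_i^2\mid\mathbf Z]\le C/b.$$
For $\mathbf Z$-measurable $t_i\in[-1,1]$, it follows that
$$\log\mathbb E_0\big[e^{\sum t_iU_i}\mid\mathbf Z\big]\le\frac Cb\sum_{i\in\mathcal I}\big(b^{2s}\sigma_n|t_i|+t_i^2\big).\tag{10}$$

**Proposition 6.** *We have $0\le\Delta\le Cb^{2s}\sigma_n$ and*
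$$\frac{\hat\Delta-\Delta}{\sigma_n\sqrt V}\rightsquigarrow N(0,1),\qquad4\sigma_n^2J(\lambda_0)=V+O_P(\mu^{-2}).$$

*Proof.* Let $e$ be the function equal to $e_B$ on $B$. Taylor's formula and a direct computation give
$$\Delta=\frac{1+O(\mu^{-2})}2\int f_3^2\phi''(f_1)\,e,\qquad\mathbb E_0S(\lambda_0)=\binom n2\frac1{D_4}\int f_3^2\phi''(f_1)\,e.$$
This proves the bound on $\Delta$. Since $n^2/(2D_4)=1/(4\sigma_n^2)$, it also gives $\mathbb E_0\hat\Delta=\Delta+o(\sigma_n)$. Applying (F3) with $j=3$ and $a=Cb^{2s}\sigma_n/b$ then gives $\mathbb E_0[\hat\Delta\mid\mathbf Z]=\Delta+o_P(\sigma_n)$.

Two distinct pairs both coincide in 4-cells with conditional probability at most $4/b^2$. On $\Omega_n$ we therefore have $\operatorname{Var}(U_i\mid\mathbf Z)=(1+o(1))P_i/b$, uniformly in $i$. Computing the mean and using (F3),
$$b^{-1}\sum_i\phi''(\lambda_{0i})^2P_i=\frac{V+o_P(1)}{4\sigma_n^2}.$$
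The summands of $S(\lambda_0)$ are bounded and their total conditional variance diverges. The Berry–Esseen theorem, applied given $\mathbf Z$, yields the normal limit.

Finally, $\sum\phi''(\lambda_{0i})^2P_i'$ has mean $(V+O(\mu^{-2}))/(4\sigma_n^2)$, and by (F3) its standard deviation is $O(1/\sigma_n)$. The difference $\sum(P_i''-P_i')=2\sum_{B'}\binom{n_{B'}}3$ has mean at most $Cn^3/D_4^2\le C\mu^{-2}\sigma_n^{-2}$. ∎

*Proof of Theorem 1.* We work on $\Omega_n$, intersected with the events on which Proposition 5 holds and Theorem 3 holds for both $\Psi$ and $V(\cdot)$. All these events depend only on $\mathbf Z$.

**Step 1: the likelihood of $\tau$.** Integrate out the Dirichlet vectors. With respect to $\Pi'\otimes\mathrm{Unif}[0,A\sigma_n]$, the posterior of $(g,\tau)$ has density proportional to
$$\mathcal L(\tau,\lambda)=\prod_i\frac{\prod_{B'}\prod_{0\le r<n_{B'}}(1+r\tau\phi''(\lambda_i))}{\prod_B\prod_{0\le r<n_B}(1+r\tau\phi''(\lambda_i)/b)}.$$
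Here $B$ and $B'$ range over the 3-cells and 4-cells of the $i$-th 1-cell. Their counts are bounded, and $\sum P_i'\le\sum P_i\le M\nu$. Expanding the logarithms gives, uniformly in $(\tau,\lambda)$,
$$\log\mathcal L=\tau S(\lambda)-\tfrac12\tau^2J(\lambda)+O(A^3b\sigma_n+A^2/b).\tag{11}$$
The error is $o(1)$ by (1).

In particular, $\mathcal L\le2e^{\tau S(\lambda)}$, so (10) gives
$$\mathbb E_0[\mathcal L^2\mid\mathbf Z]\le4e^{CA^2}.\tag{12}$$
Also $\mathcal L\ge1/2$ for $\tau\le n^{-2}$. The normalizing constant of the posterior is therefore at least $1/(2n^2)$.

**Step 2: the last layer preserves calibration.** Fix a vector $\lambda$ with $\lambda_i\in I$ that satisfies (9), and put $c_i=\phi''(\lambda_i)-\phi''(\lambda_{0i})$. Then
$$\sum_{\mathcal I}c_i^2\le CL\nu/\mu,\qquad\sum_{\mathcal I}|c_i|\le C\nu\sqrt{L/\mu}.$$
Let $\zeta=\mu/L^3$. Apply (10) with $t_i=\pm\zeta\sigma_nc_i$ and with $t_i=\pm\zeta\sigma_n|c_i|$. Since $\nu\sigma_n^2=b/2$, the right side of (10) is at most
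$$C\zeta\big(b^{2s}\sqrt{L/\mu}+\zeta L/\mu\big)\le C\zeta/L^2.$$
Hence, outside an event of conditional probability $4e^{-\mu/(2L^4)}$,
$$\Big|\sum c_iU_i\Big|\le\frac1{L\sigma_n},\qquad\Big|\sum|c_i|U_i\Big|\le\frac1{L\sigma_n}.\tag{13}$$

On $\Omega_n$ the vector $(N_i/\mu)$ satisfies (9). So (13) gives
$$\hat\Psi_n=\underline\Psi_n+\hat\Delta+o_P(\sigma_n).\tag{14}$$
Together with (8) and Proposition 6, this proves the asymptotic normality of $\hat\Psi_n$.

Call $g$ *good* if it satisfies (9) and (13), and if $\Psi(g)$ and $V(g)$ are within $C\eta_n$ of $\Psi(f_3)$ and $V(f_3)$. By Step 1 and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\mathbb E_0\big[\Pi(g\text{ not good}\mid\mathbf X_n)\mid\mathbf Z\big]
&\le Cn^2e^{CA^2}\int\mathbb P_0(g\text{ not good}\mid\mathbf Z)^{1/2}\,d\Pi'(g)\\
&\le Cn^2e^{CA^2}\big(e^{-\mu}+e^{-\mu/(4L^4)}\big).
\end{aligned}$$
This tends to zero because $A^2\le\mu/L^5$.

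**Step 3: the posterior of $\tau$.** Let $g$ be good. By (13), $2\sigma_n^2S(\lambda)=\hat\Delta+O(\sigma_n/L)$. Moreover $P_i''\le CP_i'=C(U_i+P_i/b)$, so
$$\sigma_n^2|J(\lambda)-J(\lambda_0)|\le C\sigma_n^2\sum_{\mathcal I}|c_i|(U_i+P_i/b)\le C\sqrt{L/\mu}=o(1/A).$$
By Proposition 6, $4\sigma_n^2J(\lambda)=V+o_P(1/A)$ and $\hat\Delta=o_P(A\sigma_n)$.

Put $\xi=V\tau/2$. By (11), its posterior density given $g$ is, up to a factor $1+o(1)$, a normal density conditioned on $[0,VA\sigma_n/2]$. That normal law has mean and variance
$$\frac{VS(\lambda)}{2J(\lambda)}=\hat\Delta+o_P(\sigma_n),\qquad\frac{V^2}{4J(\lambda)}=\sigma_n^2V(1+o_P(1)),$$
uniformly over good $g$.

The upper endpoint is negligible because $\hat\Delta=o_P(A\sigma_n)$. Since $\Delta\ge0$, the mass that $N(\hat\Delta,\sigma_n^2V)$ gives to $[0,\infty)$ is bounded away from zero in probability. The posterior of $\xi$ is therefore within total variation distance $o_P(1)$ of $N(\hat\Delta,\sigma_n^2V)$ conditioned on $[0,\infty)$.

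**Step 4: from $\tau$ to the functional.** Condition on the data, on $\tau$ and on a good $g$. The splitting vectors $(Y_{B'})_{B'\subset B}$ are independent Dirichlet vectors with parameters $a_B+n_{B'}$, where $a_B=1/(\tau\phi''(\lambda_i))\ge\mu^3$. Represent them by gamma variables. Chernoff's bound shows that $\max_{B'}|bY_{B'}-1|\le1/\mu$ outside an event of probability $2D_4e^{-c\mu}$.

Let $g_B$ be the value of $g$ on $B$, and put $W_B=b^{-1}\sum_{B'\subset B}(bY_{B'}-1)^2$. Outside the exceptional event, Taylor's formula gives
$$\Psi(\theta)-\Psi(g)=(1+O(1/\mu))\,\Sigma,\qquad\Sigma=\frac1{2D_3}\sum_Bg_B^2\phi''(g_B)W_B.$$
The Dirichlet variance formula gives $\mathbb EW_B=a_B^{-1}(1+O(1/b+1/a_B))$. Also $g_B=\lambda_i(1+O(\mu^{-2}))$ and $V(g)=V+O(1/\mu)$. Hence
$$\mathbb E\Sigma=\tfrac\tau2V(g)(1+O(1/\mu))=\xi+O(A\sigma_n/\mu)=\xi+o(\sigma_n).$$
Since $0\le W_B\le b$, we have $\operatorname{Var}\Sigma\le Cb^2/D_3\le C\sigma_n^2/\mu^2$.

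Thus $\Psi(\theta)=\underline\Psi_n+\xi+o(\sigma_n)$ with posterior probability $1-o_P(1)$. The truncated normal law of Step 3 has density bounded by $O_P(1/\sigma_n)$. Errors of order $o(\sigma_n)$ therefore change its distribution function by $o_P(1)$ uniformly. With (14), this completes the proof. ∎

*Proof of Corollary 1.* The contraction rate follows from Theorem 1. For completeness we recall the standard lower bound.

Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^d$, with $\int\chi=0$ and $|\chi|\le1$. Let $\chi_B$ be its affine copy on a box $B$. For signs $\zeta_B$, put
$$f_\zeta=1+\delta\sum_{B\in\mathcal B_D}\zeta_B\chi_B,\qquad\delta=cD^{-s}.\tag{15}$$
For small $c$, these densities lie in $\mathcal F$ and have uniformly small $\alpha$-Hölder constants. They satisfy $\Psi(f_\zeta)-\Psi(1)\ge c'\delta^2$.

Mix the $n$-sample laws of the $f_\zeta$ over uniform signs. The $\chi^2$ divergence of this mixture from the uniform law is at most
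$$\cosh(n\delta^2/D)^D-1\le e^{n^2\delta^4/(2D)}-1.$$
For $D\asymp n^\gamma$ and small $c$, this is below $1/2$. No estimator can then have uniform error $o_P(\delta^2)$, and $\delta^2\asymp n^{-4s/(1+4s)}$. ∎

## Appendix D: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* We work with $\Psi=-H$, for which $V=1$. Let $\Phi$ be the standard normal distribution function, and put
$$W=\frac{\hat\Psi_n-\Psi(f_0)}{\sigma_n},\qquad e_n=\frac{\Psi(f_0)-\Psi(f_3)}{\sigma_n}\ge0.$$
Since $\omega_n\to\infty$, Theorem 1 gives $W\rightsquigarrow N(0,1)$ and the bound on the length. For each fixed $t\ge0$ it also gives
$$\Pi\big(\Psi(\theta)>\Psi(f_0)+t\sigma_n\mid\mathbf X_n\big)=\frac{\Phi(W-t)}{\Phi(W+e_n)}+o_P(1).\tag{16}$$

The interval $I_n$ covers $H(f_0)$ whenever the left side exceeds $\beta/2$ at $t=0$ and is below $1-\beta/2$ at $t=z_{\beta/2}-z_\beta$. Fix a small $\delta>0$ and suppose that $|W|\le z_{\beta/2}-\delta$.

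At $t=0$, the ratio in (16) is at least $\Phi(-z_{\beta/2}+\delta)>\beta/2$. At the second value of $t$ it is at most $\Phi(W-t)/\Phi(W)$, which increases in $W$ because $\Phi$ is log-concave. It is therefore at most
$$\frac{1-\beta}{1-\beta/2}<1-\frac\beta2.$$
Letting $\delta\downarrow0$ proves honesty.

Under the additional condition, $e_n\ge cD_3^{-2s}/\sigma_n\ge cb^{2s}/\omega_n\to\infty$. The truncation then disappears. At $t=0$ the right side of (16) becomes $\Phi(W)+o_P(1)$, which is asymptotically uniform on $[0,1]$. This gives exact coverage. ∎

*Proof of Proposition 1.* We use the series for the entropy employed by Corrêa, Stern and Stern (2025); see Ghosal and van der Vaart (2017, Lemma B.10). If $\theta(B)$ is the mass of a node and $Y_B$ its split, then
$$-H(\theta)=\sum_B\theta(B)k(Y_B),\qquad k(y)=y\log2y+(1-y)\log2(1-y).$$
Here $\frac12(2y-1)^2\le k(y)\le(2y-1)^2$. Let $t_j(f)$ be the expectation under $f$ of the posterior mean of the terms at depth $j$.

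Under the posterior, $\theta(B)$ and $Y_B$ are independent. The posterior means of the masses at depth $j$ sum to one and depend only on the counts at that depth.

Suppose $f$ splits $B$ in proportions $(1\pm y_B)/2$, and $B$ contains $N$ points. Given the counts at depth $j$, the expected posterior mean of $(2Y_B-1)^2$ is
$$\frac{2N+2a_j+N(N-1)y_B^2}{(N+2a_j)(N+2a_j+1)}\in\Big[\frac1{N+2a_j+1},\ \frac{2+Ny_B^2}{2a_j}\Big].\tag{17}$$

Choose $l$ with $2^l\asymp n^{1/(1+2s)}$, and put $\rho=2^l/n\asymp n^{-2s/(1+2s)}$. Let $f^*$ be any density (15) with $D=2^l$. Then $-H(f^*)\ge c_0\rho$, and $y_B^2\le C\rho$ at every node.

The counts at depth $l$ have the same law under $f^*$ as under the uniform density. Hence $t_j(f^*)=t_j(1)$ for $j<l$. The largest of these counts has mean at most $C/\rho$. For $j\ge l$, (17) and Jensen's inequality therefore give
$$t_j(1)\ge\frac{c_1}{1/\rho+a_j},\qquad t_j(f^*)\le\frac C{a_j}.$$

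The absolute bias at the uniform density is $\sum_jt_j(1)$. Suppose it is at most $c\rho$, with $c\le c_1/2$. Then $a_j\ge1/\rho$ for all $j\ge l$, and so $t_j(f^*)\le Ct_j(1)$ for all $j$. For small $c$, this gives $\sum_jt_j(f^*)\le c_0\rho/2$. The absolute bias at $f^*$ is then at least $c_0\rho/2$. ∎
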